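# Counting the local solutions of two-stage nonconvex nonsmooth stochastic programs with many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with $K$ sampled scenarios and a nonconvex second-stage regularizer, such as the $\ell_0$-norm or its Moreau envelope. The extensive form can have exponentially many KKT points. We ask how many of them solve the two-stage problem locally. Near a nondegenerate stationary point of the expected objective, we show that the mean number of local solutions tends to $\kappa=\det A/|\det H|$, where $A$ is the expectation of the Hessian and $H$ is the Hessian of the expectation. We also find the joint limit law of their number, relative positions and relative values. In particular, local solutions occur near saddle points of the expected objective with a probability that does not vanish. For submodular problems whose expected objective has one stationary point, the local solution is unique with limiting probability $1/\kappa$, and the difference-of-convex method started from below finds a global solution with limiting probability $1/\sqrt\kappa$.

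**Keywords:** Two-stage nonconvex nonsmooth stochastic program, Sample average approximation, Difference-of-convex method, Kac–Rice formula

**MSC Classification:** 90C15, 90C26, 60G55

## 1 Introduction

Let $\xi_1,\dots,\xi_K$ be independent copies of a random vector $\xi\in\mathbb R^n$, and let $X\subset\mathbb R^m$ be a compact convex set with nonempty interior. We study the first-stage problem
$$\min_{x\in X}\ F_K(x):=c(x)+\frac1K\sum_{i=1}^K\vartheta(x,\xi_i),\tag{1}$$
where
$$\vartheta(x,\xi):=\min\{q_\xi(y)+r_\xi(y):\ y\in Y(x,\xi)\}.\tag{2}$$
Here $q_\xi$ is convex, and $Y(x,\xi)$ is described by affine equations and conic constraints in $(x,y)$. This is the two-stage nonconvex nonsmooth stochastic conic program of Zhang and Wang [1], with sampled scenarios, with the regularizer in the second stage, and with the first-stage equations eliminated.

We take $r_\xi$ to be a minimum of finitely many convex functions with values in $(-\infty,+\infty]$. This covers the $\ell_0$-norm (one function for each support), the capped $\ell_1$-norm and their Moreau envelopes, composed with affine maps. Then $\vartheta=\min_{s\in[J]}\vartheta_s$, where $[J]:=\{1,\dots,J\}$, $J\ge2$, and each $\vartheta_s$ is the value of a convex conic program. Put
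$$f_s:=c+\vartheta_s,\qquad f:=\min_{s\in[J]}f_s,\qquad F(x):=\mathbb Ef(x,\xi).$$
We call $f_s$ a *branch*, and say that it is *active* where $f_s=f$. Fix $x^*\in\operatorname{int}X$. Our standing assumptions are the following.

**B1.** The function $c$ is $C^2$ and strongly convex. The vector $\xi$ has a continuous density $p$ with compact support $\Xi$. Each $\vartheta_s$ is semialgebraic and $C^1$ on a neighborhood of $X\times\Xi$. For $\xi\in\Xi$, it is convex in $x\in X$ with an $L_0$-Lipschitz gradient.

**B2.** For every $x\in X$, almost surely only one branch is active at $(x,\xi)$.

**B3.** For $s\ne s'$, we have $\nabla_\xi(f_s-f_{s'})(x^*,\xi)\ne0$ on
$$\Sigma_{ss'}:=\{\xi\in\Xi:\ f_s(x^*,\xi)=f_{s'}(x^*,\xi)=f(x^*,\xi)\}.$$
The points of $\Sigma_{ss'}$ with a third active branch have surface measure zero.

**B4.** Almost surely $f$ is $C^2$ near $(x^*,\xi)$. With positive probability, $\nabla^2_{x\xi}f(x^*,\xi)$ has rank $m$.

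**B5.** $\nabla F(x^*)=0$, and the Hessian $\nabla^2F(x^*)$, which exists by Lemma 2 below, is nonsingular.

Zhang and Wang [1] replace (1)–(2) by its extensive form in $(x,y_1,\dots,y_K)$, which has the same global solutions. They compute KKT points of that form by a successive difference-of-convex (SDC) method, based on the Moreau envelope scheme of Liu, Pong and Takeda [2]. Locally, however, the two formulations are very different. In the example of Sect. 5, the extensive form has $2^{mK}$ KKT points, all of them local minimizers. Call $x$ a *local solution* if it is a local minimizer of (1). How many local solutions are there, and how likely is a DC method to find the best one?

Existing results locate stationary points without counting them. Consistency under sampling is studied by Shapiro and Xu [3] and by Chen, Shapiro and Sun [4], and Li and Cui [5] give a convergent decomposition method for nonconvex recourse. For smooth losses, Mei, Bai and Montanari [6] show that nondegenerate critical points of the sampled and expected objectives correspond one to one, with the same index. Both parts of this conclusion fail for (1).

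Our answer is expressed through
$$A:=\mathbb E\,\nabla_{xx}^2f(x^*,\xi),\qquad H:=\nabla^2F(x^*),\qquad \kappa:=\frac{\det A}{|\det H|}.\tag{3}$$
The matrices differ because the optimal recourse jumps from one branch to another. Let $N_K$ be the number of local solutions near $x^*$. We prove that
$$\mathbb EN_K\to\kappa,$$
and we identify the limit law of the whole cluster of local solutions. This holds whether $x^*$ is a minimizer, a saddle point or a maximizer of $F$. For submodular problems in which $x^*$ is the only stationary point, we prove in addition that
$$\mathbb P(N_K=1)\to\frac1\kappa,\qquad \mathbb P(\text{the DC method started below }x^*\text{ solves (1) globally})\to\frac1{\sqrt\kappa}.$$

Several ingredients are classical. A surface term separating $H$ from $A$ appears in Pollard's analysis of $k$-means [7]. We count by the Kac–Rice method [8] and use the Palm viewpoint on point processes [9]. For $m=1$, the probabilities in (15) below have antecedents in the ballot and ruin formulas [10] and in the application of Sparre Andersen's theorem to integrated random walks [11]. Our argument for them works in every dimension.

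Two other lines of work are related. Reeds [12] counts the false maxima of the Cauchy likelihood, which come from distant outliers. Menzel [13] develops a limit theory for the possibly multiple equilibria of large discrete games, which also solve discontinuous sampled equations. We know of no earlier limit law for the local solutions of (1).

Sect. 2 collects notation and tools. Sect. 3 locates the local solutions and computes $H$. Sect. 4 contains the two main theorems, and Sect. 5 applies them to sparse recourse and to the inner loop of the SDC method.

## 2 Notation and preliminaries

The letters $C$ and $\beta$ denote positive constants that do not depend on $K$ and may change from line to line. Let $L$ be both a bound and a Lipschitz constant for all the gradients $\nabla_xf_s(\cdot,\xi)$ on $X$. We write $\mathcal J$ for the Jacobian. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are componentwise.

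Order the branches at $(x,\xi)$ by value, breaking ties by index, and let $s,s',s''$ be the first three. Define the following functions of $(x,\xi)$:
$$g:=\nabla_xf_s,\qquad j:=\nabla_xf_s-\nabla_xf_{s'},\qquad d:=f_{s'}-f_s,\qquad d':=f_{s''}-f_s,$$
with $d':=+\infty$ if $J=2$. By B2 and dominated convergence, $F$ is $C^1$ and $\nabla F(x)=\mathbb Eg(x,\xi)$. Differences of branches are $2L$-Lipschitz in $x$. Hence
$$\|g(z,\xi)-g(x,\xi)\|\le L\varepsilon+2L\,\mathbf 1\{d(x,\xi)\le2L\varepsilon\}\qquad\text{if }\|z-x\|\le\varepsilon.\tag{4}$$

Let $\omega_\varepsilon(\xi)$ be the largest Lipschitz constant of $z\mapsto\nabla_xf_s(z,\xi)-\nabla^2_{xx}f(x^*,\xi)z$ on the ball $\|z-x^*\|\le\varepsilon$, taken over the branches active somewhere in that ball. Then $\omega_\varepsilon\le2L$, and B2 and B4 give
$$\mathbb E\,\omega_\varepsilon(\xi)\to0\qquad(\varepsilon\downarrow0).\tag{5}$$

A *selection* is a function $K^{-1}\sum_if_{s_i}(\cdot,\xi_i)$. Selections are strongly convex, and $F_K$ is their minimum. Thus $x$ is a local solution if and only if it minimizes over $X$ every selection active at $x$. We call $x$ *critical* if it minimizes some active selection. We say that $x$ has a *tie* if several selections are active there. A critical point without a tie is a local solution.

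A *configuration* is a finite multiset in a Euclidean space. Configurations converge if their cardinalities are eventually equal and their points converge after relabeling. A configuration is *rooted* if it contains the origin.

We use the fact that $k$ polynomials of bounded degree in $m$ variables realize $O(k^m)$ sign patterns [14]. We also need a standard estimate from the theory of local limit theorems.

**Lemma 1.** *Let $Y\in\mathbb R^m$ satisfy $\|Y\|\le L$ and have a density bounded by $D$. Let $\psi$ be its characteristic function. For $k\ge3$ and $M\ge0$,*
$$\int_{\|w\|\ge M}|\psi(w/\sqrt k)|^k\,dw\le C\big(e^{-\beta M^2}+e^{-\beta k}\big),$$
*where $C$ and $\beta$ depend only on $m,L,D$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, and let $Z$ be the component of $Y-Y'$ along $w\neq0$. Then $1-|\psi(w)|^2=\mathbb E[1-\cos(\|w\|Z)]$. The variable $Z$ has bounded support and bounded density. Hence $\|w\|Z$ lies within $\eta\min\{\|w\|,1\}$ of $2\pi\mathbb Z$ with probability at most $C\eta$. Taking $\eta$ small gives
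$$|\psi(w)|\le\exp(-\beta\min\{\|w\|^2,1\}).$$
This bounds the part of the integral with $\|w\|\le\sqrt k$. The remaining part is at most $e^{-\beta(k-2)}k^{m/2}\int|\psi|^2$, and $\int|\psi|^2\le(2\pi)^mD$ by Plancherel's theorem. ∎

## 3 Local solutions of the first-stage problem

We begin with two coarse bounds.

**Proposition 1.** *(i) As $x$ ranges over $X$, the vector of first branches $(s(x,\xi_i))_{i\in[K]}$ takes at most $CK^m$ values. Hence $F_K$ plus any linear function has at most $CK^m$ local minimizers on $X$.*

*(ii) If a compact set $X'\subset X$ contains no stationary point of $F$ on $X$, then it contains a critical point with probability at most $Ce^{-\beta K}$.*

*Proof.* (i) By B1, the order of the branches is determined by the signs of finitely many polynomials in $(x,\xi)$. Substituting $\xi_1,\dots,\xi_K$ gives $O(K)$ polynomials in $x$, and the first claim follows. Each resulting selection, plus a linear function, has just one minimizer.

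(ii) For $x_0\in X'$, choose $z\in X$ with $\langle\nabla F(x_0),z-x_0\rangle<0$. Let $Y_\varepsilon(\xi)$ be the maximum of $\langle\nabla_xf_s(x,\xi),z-x\rangle$ over $x\in X$ with $\|x-x_0\|\le\varepsilon$ and over the branches active at $x$. By B2 and dominated convergence, $\mathbb EY_\varepsilon<0$ for small $\varepsilon$. A critical point in this ball forces $\sum_iY_\varepsilon(\xi_i)\ge0$. Hoeffding's inequality and a finite cover of $X'$ complete the proof. ∎

The jumps of the gradient are recorded by the finite measure $\nu$ on $\mathbb R^m$ defined by
$$\int\phi\,d\nu:=\sum_{s\ne s'}\int_{\Sigma_{ss'}}\phi\big(\nabla_x(f_s-f_{s'})(x^*,\xi)\big)\,\frac{p(\xi)}{\|\nabla_\xi(f_s-f_{s'})(x^*,\xi)\|}\,d\mathcal H^{n-1}(\xi).$$
The sum is over ordered pairs, so $\nu$ is invariant under $j\mapsto-j$.

**Lemma 2.** *(i) Let $x\to x^*$ and $\varepsilon\downarrow0$. Then $\mathbb P(d'(x,\xi)\le\varepsilon)=o(\varepsilon)$, and for bounded continuous $\phi$,*
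$$\varepsilon^{-1}\,\mathbb E\big[\phi(d/\varepsilon,j)\,\mathbf 1\{d\le\varepsilon\}\big]\to\int_0^1\!\!\int\phi(t,j)\,\nu(dj)\,dt.$$
*(ii) As $x\to x^*$ and $h\to0$, we have $\nabla F(x+h)-\nabla F(x)=Hh+o(\|h\|)$, where*
$$H=A-\frac12\int jj^T\,\nu(dj).\tag{6}$$

*Proof.* (i) Fix $s\ne s'$. Consider the points of $\Xi$ at which $s$ is first, $s'$ is second and $d\le\varepsilon$. By compactness, they eventually lie in any given neighborhood of $\Sigma_{ss'}$. Using B3 and a partition of unity, replace one coordinate of $\xi$ by $(f_{s'}-f_s)(x,\xi)$, and write this coordinate as $\varepsilon t$. The change of variables and its Jacobian are continuous in $x$. After division by $\varepsilon$, we obtain an integral over $t\in[0,1]$ and the other coordinates, with a bounded integrand.

On the limiting surface, the indicator that $s,s'$ are the first two branches tends to one where all other branches are larger. It tends to zero where another branch is smaller. The remaining points are negligible by B3. Dominated convergence gives the stated limit. If we also require $d'\le\varepsilon$, the integrand tends to zero almost everywhere.

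(ii) Let $s$ be the first branch at $x$. By (5),
$$\mathbb E[\nabla_xf_s(x+h,\xi)-\nabla_xf_s(x,\xi)]=Ah+o(\|h\|).$$
The first branch can change between $x$ and $x+h$ only if $d\le2L\|h\|$. By (i), we may discard the event $d'\le2L\|h\|$. The branch then changes when $d<j^Th+O(\|h\|^2)$, and the change adds $-j+O(\|h\|)$ to the gradient. Apply (i) along subsequences on which $h/\|h\|$ converges. The total contribution is
$$-\int j\,(j^Th)_+\,\nu(dj)+o(\|h\|).$$
The symmetry of $\nu$ gives (6). ∎

Put $\mathsf n(h):=Hh/\|Hh\|$. By Lemma 2 and B5, there are $\lambda>0$ and a closed ball $B\subset\operatorname{int}X$ centered at $x^*$ such that, for distinct $x,z\in B$ and all $\varepsilon>0$,
$$\mathbb P(d(x,\xi)\le\varepsilon)\le C\varepsilon,\qquad\langle\nabla F(z)-\nabla F(x),\mathsf n(z-x)\rangle\ge\lambda\|z-x\|.\tag{7}$$

**Definition 1.** We denote by $\mathcal M_K$ the set of local solutions in $B$, and put $N_K:=|\mathcal M_K|$. The *landscape seen from* $x\in\mathcal M_K$ is the rooted configuration
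$$\mathcal L_K(x):=\big\{\big(K(z-x),\ K^2(F_K(z)-F_K(x))\big):\ z\in\mathcal M_K\big\}.$$

By Proposition 1, shrinking $B$ affects none of the limits below. The next lemma explains the scale $1/K$.

**Lemma 3.** *Let $x\in B$, $R\ge1$, and $\mathcal I\subset[K]$ with $|\mathcal I|\ge K/3$. With probability at least $1-C/R$,*
$$\sum_{i\in\mathcal I}\langle g(z,\xi_i)-g(x,\xi_i),\mathsf n(z-x)\rangle\ge\beta K\|z-x\|$$
*for all $z\in B$ with $\|z-x\|\ge R/K$. The constants do not depend on $x$ or $R$.*

*Proof.* Fix $z_0\in B$ with $\ell:=\|z_0-x\|>0$, and put $\Delta:=g(z_0,\xi)-g(x,\xi)$. Let $\eta\in(0,1/2)$. If $z\in B$ and $\|z-z_0\|\le\eta\ell$, then $\|\mathsf n(z-x)-\mathsf n(z_0-x)\|\le C_0\eta$, where $C_0$ depends only on $H$. By (4), the summand at any such $z$ is at least
$$Y:=\langle\Delta,\mathsf n(z_0-x)\rangle-C_0\eta\|\Delta\|-L\eta\ell-2L\,\mathbf 1\{d(z_0,\xi)\le2L\eta\ell\}.$$
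By (4) and (7), $\mathbb EY\ge(\lambda-C\eta)\ell$ and $\mathbb EY^2\le C\ell$. Fix $\eta$ so that $\mathbb EY\ge\lambda\ell/2$. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_{i\in\mathcal I}Y(\xi_i)<\lambda\ell|\mathcal I|/4\Big)\le\frac C{K\ell}.$$
Each shell $\{z\in B:2^kR/K\le\|z-x\|<2^{k+1}R/K\}$ is covered by a bounded number of these balls, centered in the shell. Summing over $k\ge0$ proves the claim. ∎

We next isolate the randomness supplied by B4. By B2 and B4, after shrinking $B$, there are a cube $\Xi_0$ on which $p$ is bounded away from zero and a splitting of coordinates $\xi=(\xi',\xi'')$, with $\xi'\in\mathbb R^m$, such that on $B\times\Xi_0$,
$$d\ge\beta,\qquad\|g(x,\xi',\xi'')-g(x,\tilde\xi',\xi'')\|\ge\beta\|\xi'-\tilde\xi'\|.\tag{8}$$
Write $p=\theta p_0+(1-\theta)p_1$, where $\theta\in(0,1)$ and $p_0$ is the uniform density on $\Xi_0$. We generate each scenario from this mixture, and label it *regular* if it is drawn from $p_0$. By (8), for a regular scenario $g(x,\xi)$ has a density bounded uniformly in $x\in B$.

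Split $[K]$ into halves $\mathcal I_1,\mathcal I_2$. Let $\mathcal G$ be the event that each half contains at least $\theta K/4$ regular scenarios. Then $\mathbb P(\mathcal G)\ge1-Ce^{-\beta K}$.

**Lemma 4.** *Almost surely on $\mathcal G$, every critical point in $B$ lies in $\operatorname{int}B$ and has no tie.*

*Proof.* Condition on the labels, and suppose that scenario 1 is regular. Condition also on $\xi_1''$ and $\xi_2,\dots,\xi_K$. By (8), ties in $B$ come only from the other scenarios. By B2 and Fubini's theorem, these ties together with $\partial B$ almost surely form a null set $Z$.

Fix $s_2,\dots,s_K$. By (8), the equation
$$g(x,\xi_1',\xi_1'')=-\sum_{i\ge2}\nabla_xf_{s_i}(x,\xi_i)$$
determines $\xi_1'$ as a Lipschitz function of $x$ wherever it is solvable. The image of $Z$ under this function is null, whereas $\xi_1'$ has a density. ∎

## 4 The number and quality of local solutions

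### 4.1 The limit problem

Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^m$ with intensity $dt\,\nu(dj)$. Define
$$W(u):=\frac12u^TAu-\sum_{(t,j)\in\Pi}(j^Tu-t)_+,\qquad \mathcal T(u):=A^{-1}\sum_{(t,j)\in\Pi}j\,\mathbf 1\{j^Tu>t\}.\tag{9}$$
Here $A\succ0$ by B1. Both sums are locally finite because $\|j\|\le2L$. The origin is a local minimizer of $W$. Put
$$\mathcal L:=\{(u,W(u)):\ u\text{ is a local minimizer of }W\}.$$
For finite $I\subset\Pi$, let
$$w_I(u):=\frac12u^TAu-\sum_{(t,j)\in I}(j^Tu-t),\qquad u_I:=A^{-1}\sum_{(t,j)\in I}j.$$
Thus $W=\min_Iw_I$, and $u_I$ minimizes $w_I$.

**Lemma 5.** *The following statements hold almost surely.*

*(i) We have $j^Tu_I\ne t$ for all finite $I$ and all $(t,j)\in\Pi$. The local minimizers of $W$ are the fixed points of $\mathcal T$, and their values are distinct.*

*(ii) The set $\mathcal L$ is finite. If $H\succ0$, then $W$ is coercive.*

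*Proof.* (i) Given the number and the jumps of the points with $t\le T$, their coordinates $t$ are independent and uniform. This gives the first assertion. It also shows that the numbers $w_I(u_I)=\sum_It-\frac12u_I^TAu_I$ are distinct.

The function $w_I$ with $I=\{(t,j):j^Tu>t\}$ is active at $u$. So a local minimizer satisfies $u=u_I=\mathcal T(u)$. Conversely, a fixed point lies on none of the hyperplanes $j^Tu=t$, so $W=w_I$ near it.

(ii) By Campbell's formula and (6), the field $\Delta(u):=A(u-\mathcal T(u))$ has mean $Hu$ and variance at most $C\|u\|$. On the ball of radius $\eta\ell$ about $u$, where $\ell=\|u\|$, it differs from $\Delta(u)$ by at most
$$\|A\|\eta\ell+2L\,\#\{(t,j)\in\Pi:|j^Tu-t|\le2L\eta\ell\}.$$
The last count has mean and variance at most $C\eta\ell$. The Chebyshev and covering argument of Lemma 3 therefore shows that, with probability at least $1-C/R$,
$$\langle\Delta(u),\mathsf n(u)\rangle\ge\beta\|u\|\qquad\text{for all }\|u\|\ge R.$$
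Thus the fixed points almost surely form a bounded set. They are finitely many, because $\mathcal T$ takes finitely many values on bounded sets.

If $H\succ0$, the same argument applies with $u/\|u\|$ in place of $\mathsf n(u)$. Integrating along rays gives coercivity. ∎

### 4.2 The limit law

**Theorem 1.** *Suppose that B1–B5 hold. Let $\Psi$ be a bounded measurable function of rooted configurations that is almost surely continuous at $\mathcal L$. Then*
$$\lim_{K\to\infty}\mathbb E\sum_{x\in\mathcal M_K}\Psi(\mathcal L_K(x))=\kappa\,\mathbb E\,\Psi(\mathcal L).\tag{10}$$

*Proof.* The assertion is weak convergence of finite measures, so it suffices to consider bounded continuous $\Psi$.

**Step 1: a counting formula.** For $x\in\operatorname{int}B$ without a tie, put
$$S(x):=\sum_{i=1}^Kg(x,\xi_i),\qquad W_x(u):=K^2\big(F_K(x+u/K)-F_K(x)\big)-S(x)^Tu.$$
Extend Definition 1 by letting $\mathcal L_K(x)$ consist of the pairs $(u,W_x(u))$, where $u$ is a local minimizer of $W_x$ with $x+u/K\in\operatorname{int}B$. Let $\delta_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ about the origin, and put
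$$Z_\varepsilon:=\int_B\Psi(\mathcal L_K(x))\,\det\mathcal JS(x)\ \delta_\varepsilon(S(x))\,dx.$$
The gradient of each selection is Lipschitz and injective. The change of variables formula and Proposition 1(i) give $|Z_\varepsilon|\le CK^m$.

Work on $\mathcal G$, where Lemma 4 applies. As $\varepsilon\downarrow0$, the set $\{x\in B:\|S(x)\|\le\varepsilon\}$ shrinks to $\mathcal M_K$. Near each point of $\mathcal M_K$, the map $S$ is a bi-Lipschitz homeomorphism onto a neighborhood of zero.

Moreover, $\mathcal L_K(\cdot)$ is continuous at these points. Indeed, each local solution in $B$ persists uniquely under a small linear perturbation of $F_K$. No others appear, because a limit of perturbed local minimizers is critical. Consequently
$$Z_\varepsilon\to\sum_{x\in\mathcal M_K}\Psi(\mathcal L_K(x))\qquad\text{almost surely on }\mathcal G.$$

The complement of $\mathcal G$ contributes $O(K^me^{-\beta K})$ to (10). Apply dominated convergence for each $K$, and substitute $x=x^*+v/\sqrt K$. We obtain numbers $\varepsilon_K\in(0,1]$ such that
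$$\mathbb E\sum_{x\in\mathcal M_K}\Psi(\mathcal L_K(x))=\int_{\sqrt K(B-x^*)}\mathbb Q_{K,v}\Big[\Psi(\mathcal L_K(x))\det\frac{\mathcal JS(x)}K\Big]\,dv+o(1),\tag{11}$$
where $\mathbb Q_{K,v}$ is the finite measure
$$\mathbb Q_{K,v}[Z]:=K^{m/2}\,\mathbb E\big[Z\,\mathbf 1_{\mathcal G}\,\delta_{\varepsilon_K}(S(x))\big].$$

**Step 2: bounds for $\mathbb Q_{K,v}$.** Condition on all labels and on all scenarios except the regular ones in one half. On $\mathcal G$, Lemma 1 and Fourier inversion bound the conditional density of $S(x)$ by $CK^{-m/2}$. Hence
$$\mathbb Q_{K,v}(E)\le C\,\mathbb P(E)\quad\text{if the event }E\text{ depends on one half only}.\tag{12}$$
By (7), $\|\mathbb ES(x)\|\ge\lambda\sqrt K\|v\|$. If $\|S(x)\|\le1$, the sum over one of the halves differs from its mean by at least $(\lambda\sqrt K\|v\|-1)/2$. Hoeffding's inequality and (12) give
$$\mathbb Q_{K,v}[1]\le Ce^{-\beta\|v\|^2}.\tag{13}$$

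**Step 3: scenarios close to a tie.** Fix $v$ and $T>0$. Let
$$\mathcal N:=\{i:Kd(x,\xi_i)\le T\},\qquad\Pi_K:=\{(Kd(x,\xi_i),j(x,\xi_i)):i\in\mathcal N\}.$$
By Lemma 2(i) and the Poisson limit theorem, $\Pi_K$ converges in law under $\mathbb P$ to $\Pi^T:=\Pi\cap\{t\le T\}$. We show that the weight in $\mathbb Q_{K,v}$ does not change this limit.

Let $\Gamma$ be the covariance matrix of $g(x^*,\xi)$. It is positive definite by (8). Let $\varphi$ be the density of the normal law $N(0,\Gamma)$.

Condition on $\mathcal N$ and on the scenarios indexed by it, and suppose that $|\mathcal N|\le k_0$. For large $K$, none of these scenarios is regular, by (8). The other labeled scenarios are independent, and each is conditioned on an event of probability $1-O(1/K)$. Hence the conditional mean of $S(x)/\sqrt K$ tends to $Hv$, its conditional covariance tends to $\Gamma$, and the conditional probability of $\mathcal G$ tends to one.

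By Lindeberg's theorem, the conditional expectation of $\mathbf 1_{\mathcal G}\exp(\mathrm i\,w^TS(x)/\sqrt K)$ tends to the characteristic function of $N(Hv,\Gamma)$. Its modulus is at most $|\psi_x(w/\sqrt K)|^{\lceil\theta K/4\rceil}$, where $\psi_x$ is the characteristic function of $g(x,\xi)$ under $p_0$. Lemma 1 therefore gives convergence in $L^1(dw)$, so the corresponding densities converge uniformly. Thus
$$K^{m/2}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\delta_{\varepsilon_K}(S(x))\ \big|\ \mathcal N,(\xi_i)_{i\in\mathcal N}\big]\to\varphi(Hv),$$
uniformly on $\{|\mathcal N|\le k_0\}$.

By (7), (12) and Markov's inequality in each half, the event $|\mathcal N|>k_0$ has measure at most $CT/k_0$ under both $\mathbb P$ and $\mathbb Q_{K,v}$. Letting $k_0\to\infty$, we conclude that $\mathbb Q_{K,v}[1]\to\varphi(Hv)$. Also, $\Pi_K$ converges in law to $\Pi^T$ under the normalized measure $\bar{\mathbb Q}_{K,v}$.

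**Step 4: convergence of the landscape.** Take $R\ge1$ such that almost surely no $u_I$ has norm $R$. This excludes only countably many values. Put $T=2LR$. By the law of large numbers, (5), Lemma 2(i) and (12), the following statements hold under $\bar{\mathbb Q}_{K,v}$:

- $K^{-1}\sum_i\nabla^2_{xx}f(x^*,\xi_i)\to A$ and $K^{-1}\sum_i\omega_{K^{-1/4}}(\xi_i)\to0$ in probability;
- with probability tending to one, $Kd'(x,\xi_i)>T$ for all $i$.

The first statement gives $K^{-1}\mathcal JS(x)\to A$ in probability. For almost every $v$, these derivatives exist almost surely for all $K$. The same statement shows that the selection active at $x$, rescaled as in $W_x$, converges in probability to $\frac12u^TAu$ in $C^1$ on $\{\|u\|\le R\}$.

On this ball, scenarios outside $\mathcal N$ keep their branch. By the second statement, a scenario in $\mathcal N$ can use only its first two branches. Switching to the second subtracts
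$$K(f_s-f_{s'})(x+u/K,\xi_i)=j(x,\xi_i)^Tu-Kd(x,\xi_i)+O(1/K),$$
where the error is measured in $C^1$.

Pass to an almost surely convergent representation, by Skorokhod's theorem. On the ball, $W_x$ is then a minimum of strongly convex functions indexed by $I\subset\Pi^T$, and these converge in $C^1$ to $w_I$. If $\|u_I\|>R$, the function indexed by $I$ eventually has no stationary point in the ball. If $\|u_I\|<R$, it has exactly one, which tends to $u_I$. By Lemma 5(i), that point is eventually a local minimizer of $W_x$ if and only if $I=\{(t,j):j^Tu_I>t\}$.

Thus the part of $\mathcal L_K(x)$ with $\|u\|<R$ converges in law to the corresponding part of $\mathcal L$. Any further point requires $S(z)=S(x)$ for some $z\in B$ with $\|z-x\|\ge R/K$. By Lemma 3 for both halves and (12), this event has $\mathbb Q_{K,v}$-measure at most $C/R$. Since $\mathcal L$ is finite, letting $R\to\infty$ shows that $\mathcal L_K(x)$ converges in law to $\mathcal L$ under $\bar{\mathbb Q}_{K,v}$.

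**Step 5: integration.** For almost every $v$, the integrand in (11) tends to $\varphi(Hv)\det A\ \mathbb E\Psi(\mathcal L)$. The determinant in (11) is at most $L^m$, so (13) permits dominated convergence. Since $\int\varphi(Hv)\,dv=1/|\det H|$, we obtain (10). ∎

**Corollary 1.** *Suppose that B1–B5 hold.*

*(i) $\mathbb EN_K\to\kappa$.*

*(ii) For $k\ge1$, we have $\mathbb P(N_K=k)\to\kappa\,\mathbb P(|\mathcal L|=k)/k$. Moreover,*
$$\mathbb P(N_K\ge1)\to\kappa\,\mathbb E\,|\mathcal L|^{-1}>0,$$
*whatever the signs of the eigenvalues of $H$.*

*(iii) If $H\succ0$, then $\mathbb P(W\ge0\text{ on }\mathbb R^m)=1/\kappa$. The landscape seen from a best point of $\mathcal M_K$ converges in law to $\mathcal L$ conditioned on $W\ge0$. In particular, the points of $\mathcal M_K$ differ by $O_{\mathbb P}(K^{-1})$ and their values by $O_{\mathbb P}(K^{-2})$.*

*Proof.* For (i) and (ii), take $\Psi=1$, $\Psi=\mathbf 1\{|\cdot|=k\}/k$ and $\Psi=1/|\cdot|$.

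For (iii), let $\Psi_0$ be zero on configurations with a negative value. On the others, let it be the reciprocal of the number of points with value zero. Then $\sum_x\Psi_0(\mathcal L_K(x))=\mathbf 1\{N_K\ge1\}$. This indicator tends to one, because $F_K\to F$ uniformly almost surely and $x^*$ is a strict local minimizer of $F$. By Lemma 5(i), $\Psi_0$ is almost surely continuous at $\mathcal L$, where it equals $\mathbf 1\{W\ge0\}$. Apply (10) to $\Psi_0$ and to $\Psi_0\Psi$. ∎

### 4.3 The difference-of-convex method

Let $\sigma>L_0$. Then
$$D(x):=\frac\sigma2\|x\|^2-\frac1K\sum_{i=1}^K\vartheta(x,\xi_i)$$
is convex, and $F_K=c+\frac\sigma2\|\cdot\|^2-D$. The DC method chooses branches $s_i$ active at $x^l$ and computes
$$\varpi^l=\sigma x^l-\frac1K\sum_{i=1}^K\nabla_x\vartheta_{s_i}(x^l,\xi_i),\qquad x^{l+1}=\operatorname*{arg\,min}_{x\in X}\Big\{c(x)+\frac\sigma2\|x\|^2-\langle\varpi^l,x\rangle\Big\}.\tag{14}$$
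A function $\phi$ is *submodular* if $\phi(x\vee z)+\phi(x\wedge z)\le\phi(x)+\phi(z)$. Every function of one variable is submodular. We now add one assumption.

**B6.** The set $X$ is a box, the functions $c$ and $\vartheta(\cdot,\xi)$, $\xi\in\Xi$, are submodular on $X$, and $x^*$ is the only stationary point of $F$ on $X$.

**Theorem 2.** *Suppose that B1–B6 hold, and let $K\to\infty$.*

*(i) The probability that (1) has exactly one local solution tends to $1/\kappa$.*

*(ii) Fix $x^0\in X$ with $x^0<x^*$ in every coordinate. With probability tending to one, (14) converges to a local solution. The probability that it converges to a global solution tends to $1/\sqrt\kappa$.*

*(iii) If $m=1$, then $\mathbb P(N_K=k)\to\kappa^{-1}(1-\kappa^{-1})^{k-1}$ for every $k\ge1$.*

*Proof.* By B6, $x^*$ minimizes $F$, so $H\succ0$. By Proposition 1(ii) and Lemma 4, with probability tending to one all critical points belong to $\mathcal M_K$, have no ties and dominate $x^0$.

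**Step 1: the limit of (14).** Work on the event just described. The function $D$ is convex and $-D$ is submodular, so the right partial derivatives of $D$ are nondecreasing in every coordinate. Hence $x^l\le\bar x\in\mathcal M_K$ implies $\varpi^l\le\nabla D(\bar x)$. The unique minimizer on a box of a submodular function minus $\langle\varpi,\cdot\rangle$ is nondecreasing in $\varpi$ [15]. Therefore $x^{l+1}\le\bar x$. By induction, all iterates lie below every point of $\mathcal M_K$.

Each step decreases $F_K$ by at least $\frac\sigma2\|x^{l+1}-x^l\|^2$, so the steps tend to zero. Passing to a subsequence with a fixed selection shows that every accumulation point is critical. Hence $\mathcal M_K$ has a least element, and (14) converges to it.

**Step 2: order properties of $W$.** The matrix $A$ is positive definite with nonpositive off-diagonal entries, so $A^{-1}$ is entrywise nonnegative.

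At a point of $\Sigma_{ss'}$ with exactly two active branches, the directional derivative of $f(\cdot,\xi)$ at $x^*$ is a linear function of $h$ minus $\frac12|j^Th|$. It is submodular. If $j_k>0>j_l$, the vectors $-j_le_k$ and $j_ke_l$, where $e_k,e_l$ are coordinate vectors, would violate submodularity. Thus $\nu$ is carried by $\mathbb R^m_+\cup\mathbb R^m_-$. It follows from (9) that $W$ is submodular and that $\mathcal T$ preserves order.

Unless $\mathcal T(u)=u$, we have $W(\mathcal T(u))<W(u)$, because $\mathcal T(u)$ minimizes a quadratic $w_I$ active at $u$. Since $W$ is coercive and $\mathcal T$ takes finitely many values on bounded sets, every orbit of $\mathcal T$ reaches a fixed point.

If $u,u'$ are fixed points, then $\mathcal T(u\wedge u')\le u\wedge u'$. The orbit of $u\wedge u'$ therefore decreases to a fixed point below both. Similarly, there is a fixed point above both. The finite set of fixed points thus has a least and a greatest element.

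**Step 3: factorization.** Define
$$U_\pm:=\{\mathcal T\text{ has no nonzero fixed point in }\mathbb R^m_\pm\},\qquad V_\pm:=\{W\ge0\text{ on }\mathbb R^m_\pm\}.$$
On $\mathbb R^m_\pm$, the functions $W$ and $\mathcal T$ involve only the points of $\Pi$ with $j\in\mathbb R^m_\pm\setminus\{0\}$. Hence $(U_+,V_+)$ and $(U_-,V_-)$ are independent. They have the same law, by the symmetry of $\nu$. We use three further facts.

- By Step 2, the origin is the least fixed point exactly on $U_-$, and the only fixed point exactly on $U_-\cap U_+$.
- Since $W(u)\ge W(u\vee0)+W(u\wedge0)$, the origin is a global minimizer exactly on $V_-\cap V_+$.
- We have $U_-\subset V_-$. Indeed, the orbit of a point $u\le0$ with $W(u)<0$ stays in $\mathbb R^m_-$ and ends at a nonzero fixed point.

Define $\Psi_1$ like $\Psi_0$, with the coordinate sum $\sum_ku_k$ in place of the value. Again $\sum_x\Psi_1(\mathcal L_K(x))=\mathbf 1\{N_K\ge1\}$. The least fixed point is the unique minimizer of the coordinate sum among fixed points. So $\Psi_1$ is almost surely continuous at $\mathcal L$, where it equals $\mathbf 1_{U_-}$.

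Theorem 1 now gives $\kappa\,\mathbb P(U_-)=1$, and Corollary 1(iii) gives $\kappa\,\mathbb P(V_+)^2=1$. Therefore
$$\mathbb P(U_\pm)=\kappa^{-1},\qquad\mathbb P(V_\pm)=\kappa^{-1/2}.\tag{15}$$
By Corollary 1(ii),
$$\mathbb P(N_K=1)\to\kappa\,\mathbb P(U_-\cap U_+)=\kappa^{-1},$$
which proves (i). Next apply (10) to $\Psi_1$ times the indicator that no value is negative. The probability that the least local solution is global tends to
$$\kappa\,\mathbb P(U_-\cap V_-\cap V_+)=\kappa\,\mathbb P(U_-)\,\mathbb P(V_+)=\kappa^{-1/2}.$$
Together with Step 1, this proves (ii).

**Step 4: dimension one.** The points $(t/j,j)$ with $j>0$ form a Poisson process with intensity $du\,j\,\nu(dj)$. Hence the right derivative of $W$ on $[0,\infty)$ is a compound Poisson process with drift, started at zero. Its zeros are the nonnegative fixed points of $\mathcal T$.

By the strong Markov property and (15), the number of positive zeros equals $k\ge0$ with probability $\kappa^{-1}(1-\kappa^{-1})^k$. The negative half-line gives an independent copy. Thus
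$$\mathbb P(|\mathcal L|=k)=k\,\kappa^{-2}(1-\kappa^{-1})^{k-1},$$
and Corollary 1(ii) proves (iii). ∎

### 4.4 Observations

(I) Suppose that every stationary point of $F$ is interior and satisfies B3–B5. There are then finitely many of them. By Proposition 1 and Corollary 1, the mean number of all local solutions of (1) tends to the sum of their constants $\kappa$.

(II) If $H\succ0$, then (6) shows that $\kappa>1$ unless $\nu$ is concentrated at zero. The limit law in Corollary 1(ii) has mean $\kappa$. So nonglobal local solutions near a minimizer persist with positive probability whenever $\nu$ charges a nonzero jump. Their excess cost is only of order $K^{-2}$. By contrast, the local solutions near a saddle point have an excess cost that does not vanish.

## 5 A model with sparse recourse

Let $X=[-1,1]^m$ and $c(x)=\frac12x^TQx$ with $Q\succ0$. After the demand $\xi$ is observed, each coordinate can be corrected at a fixed charge $\gamma>0$, and the remaining mismatch is penalized:
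$$\vartheta(x,\xi)=\min_{y,w}\Big\{\gamma\|y\|_0+\frac{\|w\|^2}{2\rho}:\ x+y+w=\xi\Big\}=\sum_{k=1}^m\min\Big\{\gamma,\frac{(\xi-x)_k^2}{2\rho}\Big\}.\tag{16}$$
Let $p$ be continuous, compactly supported, even, and positive at zero. Write $\pi_k$ for its marginal densities, and put $a:=\sqrt{2\gamma\rho}$.

A point is a KKT point of the extensive form, in the sense of [1], exactly when it solves the convex program obtained by fixing the supports of its vectors $y_1,\dots,y_K$. Each of the $2^{mK}$ choices of supports gives one solution. If $k$ belongs to the chosen support of $y_i$, then $(y_i)_k=(\xi_i-x)_k$, and $x$ does not depend on $(\xi_i)_k$. So this entry is almost surely nonzero. There are therefore exactly $2^{mK}$ KKT points. Each is a local minimizer of the extensive form, since enlarging a support adds a fixed charge.

We now verify the assumptions at $x^*=0$, which is stationary by symmetry. The branches are indexed by supports and are quadratic, so B1 holds. Two active branches differ only in coordinates with $|(\xi-x)_k|=a$, and there their difference has partial derivative $\pm a/\rho$. A third active branch requires two such coordinates. This proves B2 and B3. The function $f$ is quadratic away from ties, and its mixed derivative near $\xi=0$ is $-I_m/\rho$, which proves B4. From (3) and (6),
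$$A=Q+\frac1\rho\operatorname{diag}\big(\mathbb P(|(\xi)_k|<a)\big),\qquad H=A-\frac{2a}\rho\operatorname{diag}\big(\pi_k(a)\big).$$
Theorem 1 applies whenever $H$ is nonsingular. A marginal with sufficiently high peaks at $\pm a$ gives $H$ a negative eigenvalue. Local solutions then persist near a point that is not a local minimizer of $F$.

Suppose next that every $\pi_k$ equals a constant $\bar\pi$ on $[-1-a,1+a]$. Then $F$ equals the strongly convex function $c$ up to an additive constant, and yet
$$\kappa=\det\Big(I_m+\bar\pi\sqrt{8\gamma/\rho}\ Q^{-1}\Big)>1.\tag{17}$$
If $Q$ has nonpositive off-diagonal entries, B6 holds as well. For example, take $m=1$, $Q=1$, $\gamma=2$, $\rho=1/9$ and $\bar\pi=1/4$, so that $\kappa=4$. In the limit, the $2^K$ KKT points yield four local solutions on average. The local solution is unique with probability $1/4$, and (14) started from below finds a global solution with probability $1/2$.

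Formula (16) has a second interpretation. It is the Moreau envelope of the simple recourse cost $\gamma\|y\|_0$ with $y=\xi-x$. For that model, (1) is precisely the approximation problem (MEAP) of [1]. Eliminating $y_i=\xi_i-x$ from the linearized subproblem turns the inner loop of the SDC method into (14), with $\sigma$ equal to $1/\rho$ plus the proximal weights.

Theorem 2 thus describes that loop when its subproblems are solved exactly and it is run to convergence from $x^0<0$. Its limiting probability of solving (MEAP) globally is $\kappa^{-1/2}$. By (17), this probability is of order $\rho^{m/4}$ as $\rho\downarrow0$.

## 6 Conclusions

For a fixed first-stage dimension, we have determined the limit law of the local solutions of a sampled two-stage program with nonconvex recourse. Their mean number near a nondegenerate stationary point is the ratio $\kappa$ of two Hessian determinants. Under B6, the same ratio gives the probability of uniqueness and the probability that the DC method succeeds globally. Our proofs of these last two formulas use submodularity, and we do not claim them without it. The behavior of the full SDC method, in which $\rho$ decreases during the computation, remains open.

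## References

[1] C. Zhang, D. Wang: A successive difference-of-convex method for a class of two-stage nonconvex nonsmooth stochastic conic program via SVI. arXiv:2603.03787 (2026).

[2] T. Liu, T. K. Pong, A. Takeda: A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. Math. Program. 176 (2019).

[3] A. Shapiro, H. Xu: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. 325 (2007).

[4] X. Chen, A. Shapiro, H. Sun: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. 29 (2019).

[5] H. Li, Y. Cui: A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269 (2022).

[6] S. Mei, Y. Bai, A. Montanari: The landscape of empirical risk for nonconvex losses. Ann. Statist. 46 (2018).

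[7] D. Pollard: A central limit theorem for $k$-means clustering. Ann. Probab. 10 (1982).

[8] J.-M. Azaïs, M. Wschebor: Level Sets and Extrema of Random Processes and Fields. Wiley (2009).

[9] G. Last, M. Penrose: Lectures on the Poisson Process. Cambridge University Press (2017).

[10] L. Takács: Combinatorial Methods in the Theory of Stochastic Processes. Wiley (1967).

[11] Ya. G. Sinai: Distribution of some functionals of the integral of a random walk. Theoret. Math. Phys. 90 (1992).

[12] J. A. Reeds: Asymptotic number of roots of Cauchy location likelihood equations. Ann. Statist. 13 (1985).

[13] K. Menzel: Inference for games with many players. Rev. Econ. Stud. 83 (2016).

[14] R. Pollack, M.-F. Roy: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris Sér. I 316 (1993).

[15] D. M. Topkis: Minimizing a submodular function on a lattice. Oper. Res. 26 (1978).
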